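# The Exact Price of Unknown Class Priors in PU Learning with Augmented Classes, for Balanced Bayes Error below 1/6

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive and unlabeled learning with augmented classes (PUAC) trains a three-class classifier from one pure sample and two mixed samples. Its unbiased risk estimator needs three class priors, which the data do not identify in general. We ask how much accuracy is lost when these priors are unknown. Let the risk be the sum of the three class-wise errors, and let $\eta$ be its Bayes value. For $\eta<1/2$, we prove that the minimax excess risk is exactly $\frac12(1-\sqrt{1-\eta})^2$. One rule attains this value without knowing $\eta$ and without irreducibility or anchor assumptions. Given a lower bound on the proportions of the newly appearing classes, the same guarantee holds relative to any hypothesis class of finite Natarajan dimension, up to an additive $\epsilon$ and with polynomially many examples. For any number of successive augmentations, the minimax excess risk is $\eta^2/8+O(\eta^3)$ as $\eta\to0$.

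## 1 Introduction

Positive and unlabeled (PU) learning trains a classifier without negative labels. Li et al. [1] extended it to PUAC, where a second unlabeled sample contains a class absent from the first. As in earlier work on PU learning [2] and on augmented classes [3], they rewrite the supervised risk with coefficients computed from the class priors. In their MNIST experiments, perturbing these priors by 20% hardly changes the accuracy.

Previous work handles unknown priors in two ways. One line estimates them, under conditions such as irreducibility [4, 5], sufficiently scattered posteriors [6] or anchor regions [7]. Another line seeks criteria that do not involve them. With two classes, the balanced error can be minimized without the priors [8]. With more classes, the determinant criterion of [9] is invariant to label noise, and it recovers perfectly separable classes up to a permutation.

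However, the Bayes classifier is in general not identifiable when the mixing is unknown [10]. Minimax bounds for this situation are expressed through the mass of the region where the observed posterior is weak or misleading [11]. They do not say how large the loss can be for a task of a given difficulty. In this paper, we ask how close one can come to the Bayes error in PUAC, assuming only that this error is small.

For example, suppose that some images in the augmented sample look exactly like positives. They may be positives, or they may be look-alikes from the new class, and no amount of data can tell which. In the second case the new class has less mass everywhere else, so its boundary with the *negative* class moves. This effect has no counterpart for the balanced error in PU learning. It also needs two sources of error at once, the look-alikes and an ambiguous boundary, which suggests that its cost is quadratic.

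We determine this cost. Let the risk be the sum of the class-wise errors, and put
$$\psi(\eta)=\tfrac12\big(1-\sqrt{1-\eta}\big)^2=\eta^2/8+O(\eta^3).$$

- For Bayes risk $\eta<1/2$, that is, balanced Bayes error below $1/6$, the minimax excess risk is exactly $\psi(\eta)$ (Theorem 5). At a balanced Bayes error of 5%, unknown priors therefore cost about 0.1 percentage points.
- In the same range, and given a lower bound on the proportions of the newly appearing classes, polynomially many examples give this guarantee up to $\epsilon$ against any class of finite Natarajan dimension (Theorem 6). A learner that must output a member of the class can be forced to pay $\eta^2/7$ (Proposition 7).
- Further augmentations do not change the leading term $\eta^2/8$ as $\eta\to0$ (Theorem 8).

To our knowledge, neither the exact value nor the quadratic order was known.

## 2 Preliminaries

In this section, we describe the setting and define the price of unknown priors.

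### 2.1 Problem Setting

Labels $1,2,3$ denote the positive, negative and augmented classes. Their densities $p_1,p_2,p_3$ are taken with respect to a σ-finite measure on a feature space $\mathcal X$. For an integrable function $g$ we write $g(S)=\int_S g$.

**Data generation process.** As in [1], the learner receives independent samples from
$$P_1=p_1,\qquad P_2=\theta_{21}p_1+\theta_{22}p_2,\qquad P_3=\theta_{31}p_1+\theta_{32}p_2+\theta_{33}p_3 .$$
In short, $P=\Theta p$, where $\Theta$ is lower triangular and row-stochastic with positive diagonal. The same formula with $K$ classes describes $K-2$ successive augmentations. The case $K=2$ is PU learning.

We call a tuple $p$ of probability densities a *decomposition* of $P$ if $P=\Theta p$ for some such $\Theta$. We use the versions $p=\Theta^{-1}P$ at every point. The matrices that occur have a countable dense subset, so after deleting one null set, all decompositions are nonnegative everywhere.

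### 2.2 Price of Unknown Priors

A classifier $h$ predicts label $j$ at $x$ with probability $h_j(x)$. Its risk and the Bayes risk are
$$R_p(h)=\sum_{j=1}^K\int p_j(1-h_j),\qquad R_p^*=K-\int\max_j p_j .$$
Thus $R_p/K$ is the balanced error, which is the zero-one risk of [1] with uniform test priors.

**Definition 1.** The price of unknown priors at Bayes risk $\eta$ is
$$\rho_K(\eta)=\sup_P\ \inf_h\ \sup_p\ \big[R_p(h)-R_p^*\big].$$
The inner supremum is over decompositions $p$ of $P$ with $R_p^*\le\eta$. The outer one is over all feature spaces and all $P$ that have such a decomposition.

The average output of any learner is a classifier that depends only on $P$. Hence lower bounds on $\rho_K$ hold at every sample size. For $K=2$, the function $p_2-p_1$ is a positive multiple of $P_2-P_1$, so $\rho_2=0$ [8]. The balanced error therefore isolates the effect of the augmented class.

## 3 Learning from PUAC without Class Priors

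In this section, $K=3$. We first rewrite the risk so that the priors enter only through three positive weights and an additive constant. We then describe a learner for finite samples. All proofs are in the Appendix.

### 3.1 Risk Rewrite without Priors

Call a decomposition *admissible* if $R_p^*<1/2$, and suppose that $P$ has one. Then $P_1\ne P_2$. Every object defined in this subsection depends on $P$ alone.

Let $q_1=P_1$. Let $q_2=P_1+c(P_2-P_1)$, where $c$ is as large as nonnegativity allows. This is the residue of [4], and we do not assume that it is the true negative class. Put
$$g_0=\min(q_1,q_2),\qquad g_j=q_j-g_0\quad(j=1,2),\qquad \gamma=g_1(\mathcal X)=g_2(\mathcal X)>0 .$$
Split the space into $\mathcal X_1=\{P_2\le P_1\}$ and $\mathcal X_2=\{P_2>P_1\}$. The function $g_j$ vanishes outside $\mathcal X_j$. On $\mathcal X_j$, every decomposition has a Bayes label in $\{j,3\}$.

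Let $Y_j$ be the set of $x\in\mathcal X_j$ at which $p_3(x)>p_j(x)$ for at least one admissible $p$, and let $C_j=\mathcal X_j\setminus Y_j$. Given measurable $\phi_j:Y_j\to[0,1]$, define the classifier $h_\phi$ as follows. On $C_j$ it predicts $j$. On $Y_j$ it predicts $3$ with probability $\phi_j$, and $j$ otherwise.

**Theorem 2.** Suppose that $P$ has an admissible decomposition. Then exactly one linear combination $q_3$ of $P_1,P_2,P_3$ satisfies $q_3(\mathcal X)=1$ and $q_3(C_1)=q_3(C_2)=0$. Put $\nu=q_3-g_0$ and
$$a_j(\phi_j)=\gamma-\int_{Y_j}\phi_j\,g_j,\qquad b_j(\phi_j)=\gamma-\int_{Y_j}(1-\phi_j)\,\nu .$$
For every admissible $p$, there are $\alpha_1,\alpha_2,\beta>0$ and a constant $c_p$ such that, for all $\phi$,
$$R_p(h_\phi)=c_p-\sum_{j=1}^2\big[\alpha_j\,a_j(\phi_j)+\beta\,b_j(\phi_j)\big].\tag{1}$$

The weights in Eq. 1 are unknown, but the maximizer of the product $(\alpha_ja_j)(\beta b_j)$ does not depend on them. This is the scale invariance of Nash's bargaining solution [12].

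**Definition 3.** The *product rule* is $h_{\hat\phi}$, where $\hat\phi_j$ maximizes $a_j(\phi_j)\,b_j(\phi_j)$ for $j=1,2$.

The attainable pairs $(a_j,b_j)$ form a convex set, which is compact by weak-* compactness. So a maximizer exists.

**Special case.** If $q_1$ and $q_2$ have disjoint supports, then $a_j$ is the $q_j$-mass that receives label $j$, and $b_j$ is the $q_3$-mass that does not. The rule then maximizes sensitivity times specificity, separately for each old class against the new one.

### 3.2 Finite-Sample Implementation

Let $\mathcal F$ be a class of maps $\mathcal X\to\{1,2,3\}$, satisfying the usual measurability conditions. The learner receives $n$ examples from each $P_i$, an accuracy $\epsilon$, and a number $\tau$ with $0<\tau\le\theta_{22}\theta_{33}$. Set $L=2/\tau$ and $\xi=\epsilon/(30L)$. Cut the probability simplex in $\mathbb R^3$ into $N=O(\xi^{-2})$ pieces of Euclidean diameter at most $\xi$.

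**Partitioning.** Let $\widehat{\mathbb E}$ denote the average over the pooled sample. For a partition $\Pi$ of $\mathcal X$, let $u_\Pi(x)$ be the vector of proportions of the three samples in the cell of $x$. It is arbitrary if the cell contains no example. Write $\Pi\vee f$ for the refinement of $\Pi$ by the values of $f$.

Start from the trivial partition. While some $f\in\mathcal F$ satisfies $\widehat{\mathbb E}\|u_{\Pi\vee f}-u_\Pi\|^2>2\xi^2$, refine by $f$, and then merge the cells whose vectors lie in the same piece of the simplex. This construction comes from multicalibration and omniprediction [14, 15].

**Smoothing.** Allowing empty cells, the final partition has $N$ cells. Replace their empirical masses $\widehat P_i(c)$ by
$$\widetilde P_i(c)=\frac{\widehat P_i(c)+L\xi/N}{1+L\xi}.$$
Output the product rule $\hat h$ of $\widetilde P$ on the set of cells. If $\widetilde P$ has no admissible decomposition, output any classifier. We make no claim about running time.

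## 4 Theoretical Analysis

In this section, we first determine the price for PUAC. We then give the estimation error bound and the extension to more classes.

Fix an admissible $p$ with $R^*_p=\eta$. Let $\phi_j^*$ be the indicator of $\{p_3>p_j\}$ on $Y_j$, so that $h_{\phi^*}$ is a Bayes classifier. With the weights constructed in the proof of Theorem 2, put $A_j=\alpha_ja_j(\phi_j^*)$ and $B_j=\beta b_j(\phi_j^*)$.

**Lemma 4.** Each of $A_1,A_2,B_1,B_2$ is at least $1-\eta$, and $|A_1-B_1|+|A_2-B_2|\le\eta$.

Thus the two terms of each bracket in Eq. 1 are nearly equal at the optimum. Maximizing their product then loses little compared with maximizing their sum.

**Theorem 5.** The product rule satisfies
$$R_p(h_{\hat\phi})\le R_p^*+\psi(R_p^*)$$
simultaneously for all decompositions $p$ of $P$ with $R_p^*<1/2$. Conversely, $\rho_3(\eta)\ge\psi(\eta)$ for all $0\le\eta<1$, already on a space of four points. Hence
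$$\rho_3(\eta)=\tfrac12\big(1-\sqrt{1-\eta}\big)^2\qquad\text{for }0\le\eta<1/2 .$$

The next theorem replaces the Bayes classifier by the best member of $\mathcal F$.

**Theorem 6.** Let $\mathcal F$ have Natarajan dimension $d$, and let $\epsilon,\delta\in(0,1/2)$. Suppose that $\theta_{22}\theta_{33}\ge\tau$ and that $\eta=\inf_{f\in\mathcal F}R_p(f)\le1/2-\epsilon$. If $n$ exceeds a fixed polynomial in $d$, $1/\tau$, $1/\epsilon$ and $\log(1/\delta)$, then with probability at least $1-\delta$,
$$R_p(\hat h)\le\eta+\psi(\eta)+\epsilon .$$

By the four-point example of Theorem 5, the term $\psi(\eta)$ cannot be reduced in general. The output $\hat h$ need not belong to $\mathcal F$, and this freedom is necessary.

**Proposition 7.** For every $\eta\in(0,1)$, there are a triple $P$ and a class $\mathcal F$ of three classifiers with the following property. For every possibly randomized learner with output $\hat f\in\mathcal F$, some decomposition $p$ of $P$ satisfies
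$$\min_{f\in\mathcal F}R_p(f)\le\eta\qquad\text{and}\qquad \mathbb E\,R_p(\hat f)-\min_{f\in\mathcal F}R_p(f)\ge\eta^2/7 .$$

For $0<\eta\le1/5$ we have $\eta^2/7>\psi(\eta)$. In this range, no method that optimizes a criterion over $\mathcal F$ matches Theorem 6 for every class. This includes unbiased risk minimization with any estimate of the priors, and determinant maximization.

**Theorem 8.** There are absolute constants $\eta_0,c_0>0$ such that, for all $K\ge3$ and $0<\eta\le\eta_0$,
$$\eta^2/8\le\rho_K(\eta)\le\eta^2/8+c_0\eta^3 .$$
In contrast, $\rho_K(\eta)\ge(K-2)/2$ for every $\eta>1$.

Here $\eta$ bounds the sum of all $K$ class-wise errors, and the rule that gives the upper bound uses $\eta$. The last statement shows that a bound independent of $K$ needs some restriction on $\eta$.

## 5 Conclusion

We determined the cost of not knowing the class priors in PUAC, under the balanced error. The cost is zero for PU learning and becomes exactly $\psi(\eta)$ with one augmented class, for $\eta<1/2$. Its leading term is unchanged by further augmentations. This is consistent with the insensitivity to priors that [1] observed on nearly separable data. For $1/2\le\eta<1$ we have proved only the lower bound. That range, unequal test priors and efficient algorithms remain open.

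## Appendix

### A. Proof of Theorem 2

Fix an admissible $p$, and let $\eta=R_p^*$. By the definition of $q_2$, we have $p_1=q_1$ and $p_2=(1-s)q_2+sq_1$ for some $s\in[0,1)$. Put $\lambda=(1-s)\gamma$. Then $p_1,p_2\ge g_0$, and $\max(p_1,p_2)=p_j\ge(1-s)g_j$ on $\mathcal X_j$. Moreover $\int\max(p_1,p_2)=1+\lambda$, so
$$\eta=1-\lambda+\sum_{j=1}^2\int_{\mathcal X_j}\min(p_j,p_3).\tag{2}$$

**The sets $Y_j$.** Let $Z_j=\{x\in\mathcal X_j:p_3>p_j\}$ and $z=g_j(Z_j)/\gamma\in[0,1]$. Eq. 2 gives $\eta\ge1-\lambda+\lambda z\ge z$.

On $\mathcal X_j$, the function $p_3-p_j$ is a positive multiple of $P_3-P_1-r|P_2-P_1|$ for some real $r$. So the sets $Z_j$ are nested as $p$ varies, and $Y_j$ is the union of an increasing sequence of them. Hence $Y_j$ is measurable and
$$m_j:=g_j(Y_j)/\gamma\le1/2,\qquad g_j(C_j)=\gamma(1-m_j)\ge\gamma/2 .\tag{3}$$

**The function $q_3$.** We seek $t_1,t_2$ such that $p_3-t_1q_1-t_2q_2$ integrates to zero on both $C_1$ and $C_2$. With $t=t_1+t_2$, this means
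$$p_3(C_j)=t_j\,g_j(C_j)+t\,g_0(C_j),\qquad j=1,2.\tag{4}$$
Dividing by $g_j(C_j)$ and summing gives
$$t\Big(1+\sum_j\frac{g_0(C_j)}{g_j(C_j)}\Big)=\sum_j\frac{p_3(C_j)}{g_j(C_j)} .$$
This determines $t$ and then $t_1,t_2$, so the system is nonsingular.

Since $p_3\le p_j$ on $C_j$, Eq. 2 gives $p_3(C_1)+p_3(C_2)\le\eta-1+\lambda<\lambda/2$. By Eq. 3, the right-hand side of the last display lies in $[0,1-s)$. So $0\le t<1-s$, and then Eq. 4 gives $t_j<1-s$. Thus
$$\alpha_1=1-t_1>0,\qquad\alpha_2=1-s-t_2>0,\qquad\beta=1-t\in(0,1].$$

The function $q_3=(p_3-t_1q_1-t_2q_2)/\beta$ has the required integrals. It is unique, because the map $g\mapsto(g(C_1),g(C_2))$ has rank two on the span of $P_1,P_2,P_3$, so its kernel has dimension at most one. In particular, $q_3$ does not depend on $p$.

**The rewrite.** We now have $p_3=g_0+t_1g_1+t_2g_2+\beta\nu$. Therefore
$$p_j-p_3=\alpha_jg_j-\beta\nu\quad\text{on }\mathcal X_j,\qquad\nu(C_j)=-g_0(C_j).\tag{5}$$
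For $h=h_\phi$, substituting $h_3=1-h_1-h_2$ gives
$$2-R_p(h)=\sum_{j=1}^2\int_{\mathcal X_j}(p_j-p_3)h_j=\sum_{j=1}^2\big[\alpha_ja_j(\phi_j)+\beta b_j(\phi_j)+\beta g_0(C_j)-\beta\gamma\big].\tag{6}$$
This is Eq. 1. ∎

### B. Proof of Lemma 4

We keep the notation of Appendix A, and write $C=C_1\cup C_2$ and $Y=Y_1\cup Y_2$. Then $g_0(C)\le1-\gamma$ and $\nu(Y)=\gamma+g_0(C)\le1$.

By Eq. 5, for each $x\in Y_j$ some admissible decomposition has weights $\alpha_j',\beta'$ with
$$\beta'\nu(x)>\alpha_j'g_j(x).\tag{7}$$
In particular, $\nu>0$ on $Y$. Define
$$\ell_j=\int_{Y_j}\min(\alpha_jg_j,\beta\nu)=\alpha_jg_j(Z_j)+\beta\nu(Y_j\setminus Z_j)\ge0 .$$
The integral $\int(p_3-\max(p_1,p_2))_+$ equals $(3-\eta)-(1+\lambda)$. Computing it from Eq. 5 instead gives
$$2-\eta-\lambda=\beta\big(\gamma+g_0(C)\big)-\ell_1-\ell_2 .\tag{8}$$

**Lower bound on $A_j$.** Take $\phi=\phi^*$ in Eq. 6, so that the two integrals sum to $2-\eta$. The integral over $\mathcal X_j$ equals
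$$A_j+\beta g_0(C_j)-\beta\nu(Y_j\setminus Z_j)\le A_j+g_0(C_j).$$
The other integral is at most $p_{3-j}(\mathcal X_{3-j})\le1-g_0(C_j)$. Hence $A_j\ge1-\eta$.

**Lower bound on $B_j$.** We have $B_j\ge\beta\gamma-\ell_j$. By Eq. 8, and since $\lambda\le\gamma$,
$$B_j\ge2-\eta-\lambda-\beta g_0(C)\ge1-\eta .$$

**The differences.** We have
$$A_j-B_j=\gamma(\alpha_j-\beta)-\alpha_jg_j(Z_j)+\beta\nu(Y_j\setminus Z_j),$$
where $\alpha_1-\beta=t_2$ and $\alpha_2-\beta=t_1-s$. Hence
$$|A_1-B_1|+|A_2-B_2|\le\gamma(s+|t_1|+|t_2|)+\ell_1+\ell_2 .$$
On the other hand, Eq. 8 gives
$$\eta=2(1-\gamma)-\beta g_0(C)+\gamma(s+t)+\ell_1+\ell_2\ \ge\ (1+t)g_0(C)+\gamma(s+t)+\ell_1+\ell_2 .$$
This proves the claim if $t_1,t_2\ge0$. Otherwise, since $t\ge0$, exactly one $t_j$ is negative. It then suffices to show
$$2\gamma|t_j|\le(1+t)\,g_0(C).\tag{9}$$

The bound on $A_j$ applies to every admissible decomposition, so each of them has $\gamma\alpha_j'>1/2$. Each also has $\beta'\le1$. Eq. 7 therefore gives $\nu\ge g_j/(2\gamma)$ on $Y_j$. Also $\alpha_j\ge\beta/(2\gamma)$, and so $\ell_j\ge\beta m_j/2$.

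The left-hand side of Eq. 8 exceeds $1/2$, so $\beta(1-m_j/2)\ge1/2$. Using $m_j\le1/2$, we obtain
$$t=1-\beta\le\frac{1-m_j}{2-m_j}\le\frac{1-m_j}{1+m_j},\qquad\text{and hence}\qquad\frac{2t}{1-m_j}\le1+t .$$
Finally, $p_3(C_j)\ge0$ in Eq. 4 gives $\gamma(1-m_j)|t_j|\le t\,g_0(C)$. These two inequalities yield Eq. 9. ∎

### C. Proof of Theorem 5

**Upper bound.** The first step is the standard optimality condition for the Nash product, used in a similar way in [13].

Fix $j$, and let $(\hat a,\hat b)$ and $(a^*,b^*)$ be the values of $(a_j,b_j)$ at $\hat\phi_j$ and $\phi_j^*$. By Eq. 3, $a_j$ is always positive, and $b_j(1)=\gamma>0$. Hence $\hat a,\hat b>0$. By Lemma 4, also $a^*,b^*>0$.

Differentiating the product along the segment from $\hat\phi_j$ to $\phi_j^*$ gives $a^*/\hat a+b^*/\hat b\le2$. By Cauchy–Schwarz,
$$\big(\sqrt{A_j}+\sqrt{B_j}\big)^2\le(\alpha_j\hat a+\beta\hat b)\Big(\frac{a^*}{\hat a}+\frac{b^*}{\hat b}\Big)\le2(\alpha_j\hat a+\beta\hat b).$$
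Substituting in Eq. 1 gives
$$R_p(h_{\hat\phi})-R_p^*\le\frac12\sum_{j=1}^2\big(\sqrt{A_j}-\sqrt{B_j}\big)^2 .$$

Let $\eta=R_p^*$ and $\chi(v)=(\sqrt{1-\eta+v}-\sqrt{1-\eta})^2$ for $v\ge0$. Since $A_j,B_j\ge1-\eta$, concavity of the square root gives $(\sqrt{A_j}-\sqrt{B_j})^2\le\chi(|A_j-B_j|)$. The function $\chi$ is increasing and convex with $\chi(0)=0$, so it is superadditive. By Lemma 4, the excess risk is at most $\frac12\chi(\eta)=\psi(\eta)$.

**Lower bound.** Let $m=1-\sqrt{1-\eta}$ and $\mathcal X=\{x_1,x_2,x_3,y\}$. For $j=2,3$, put
$$r_j=(1-m)\delta_{x_j}+m\delta_y,\qquad P_j=(1-m)r_j+m\delta_{x_1},$$
and let $P_1=\delta_{x_1}$. Both $p=(P_1,P_2,r_3)$ and $p'=(P_1,r_2,P_3)$ are decompositions of $P$. Each has Bayes risk $m+m(1-m)=\eta$.

The class masses at $y$ are $(0,m-m^2,m)$ under $p$ and $(0,m,m-m^2)$ under $p'$. For any $h$, the two excess risks therefore sum to at least
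$$m^2\big(1-h_3(y)\big)+m^2\big(1-h_2(y)\big)\ge m^2 .$$
So one of them is at least $m^2/2=\psi(\eta)$. ∎

The example does not rely on vanishing priors. Both triples remain decompositions of $\Theta_0P$ for any prior matrix $\Theta_0$.

### D. Proof of Theorem 6

Forward substitution shows that the rows of $\Theta^{-1}$ have $\ell_1$ norm at most $2/(\theta_{22}\theta_{33})\le L$. Each row sums to one.

**Termination.** By orthogonality of conditional expectations, each refinement increases $\widehat{\mathbb E}\|u_\Pi\|^2$ by more than $2\xi^2$, and each merge decreases it by at most $\xi^2$. This quantity lies in $[0,1]$, so there are at most $\xi^{-2}$ rounds.

**Uniform convergence.** A round is specified by some $f\in\mathcal F$ and a map $[N]\times[3]\to[N]$. Let $\mathcal G$ consist of all cells obtainable in at most $\xi^{-2}$ such rounds. It includes the sets $\{f=j\}$.

By Natarajan's lemma [17, Lemma 29.4], $\mathcal F$ has at most $(9n)^d$ restrictions to $n$ points. So the shatter coefficient $S(n)$ of $\mathcal G$ satisfies
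$$\log S(n)=O\big(\xi^{-2}(d\log(9n)+N\log N)\big).$$
The Vapnik–Chervonenkis inequality [18, Theorem 12.5] bounds the probability of a deviation above $\zeta$ on $\mathcal G$ by $8S(n)e^{-n\zeta^2/32}$. Hence, for polynomial $n$, with probability at least $1-\delta$,
$$|\widehat P_i(G)-P_i(G)|\le\xi/N\qquad\text{for all }i\text{ and all }G\in\mathcal G .$$
On this event, $\hat p=\Theta^{-1}\widehat P$ satisfies $|\hat p_j(G)-p_j(G)|\le L\xi/N$.

**The partition retains a good classifier.** Define
$$V(\Pi)=\sum_{c\in\Pi}\max_j\hat p_j(c)=3\,\widehat{\mathbb E}\max_j(\Theta^{-1}u_\Pi)_j .$$
For the final partition and every $f\in\mathcal F$, the stopping condition gives
$$3-R_p(f)-3L\xi/N\le V(\Pi\vee f)\le V(\Pi)+3\sqrt2\,L\xi .$$
Let $h^0$ maximize $\hat p_j(c)$ on each cell. Then $3-R_p(h^0)\ge V(\Pi)-L\xi$. Since $N\ge3$, it follows that $R_p(h^0)\le\eta+7L\xi$.

**Smoothing makes the true priors feasible.** The triple $\tilde p=\Theta^{-1}\widetilde P$ satisfies
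$$\tilde p_j(c)=\frac{\hat p_j(c)+L\xi/N}{1+L\xi}\ge\frac{p_j(c)}{1+L\xi}\ge0,$$
and each $\tilde p_j$ has total mass one. So $\tilde p$ is a decomposition of $\widetilde P$. On the cells, $\tilde p_j$ is within total variation $L\xi$ of $p_j$. Hence $|R_{\tilde p}(h)-R_p(h)|\le3L\xi$ for every $h$ that is constant on cells.

It follows that $R^*_{\tilde p}\le\eta+10L\xi=\eta+\epsilon/3<1/2$. The map $v\mapsto v+\psi(v)$ is increasing and 2-Lipschitz on $[0,1/2]$. Theorem 5 therefore gives
$$R_p(\hat h)\le R_{\tilde p}(\hat h)+3L\xi\le\eta+\psi(\eta)+\tfrac23\epsilon+\tfrac1{10}\epsilon .\qquad∎$$

### E. Proof of Proposition 7

Let $r_1,r_2,r_3$ be uniform densities on disjoint intervals. Put $s=\eta/2$ and
$$P=\big(r_1,\ \tfrac12(r_1+r_2),\ \tfrac13(r_1+r_2+r_3)\big).$$
Since $s<1/2$, each of the following is a decomposition of $P$:
$$p^1=(r_1,\ (1-s)r_2+sr_1,\ r_3),$$
$$p^2=(r_1,\ r_2,\ (1-s)r_3+sr_1),$$
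$$p^3=(r_1,\ r_2,\ (1-s)r_3+sr_2).$$

Start from the classifier that gives label $j$ to the $j$-th interval, and modify it in three ways:

- $f_1$ relabels a set of $r_1$-mass $v_1$ as 2.
- $f_2$ relabels a set of $r_1$-mass $v_2$ as 3.
- $f_3$ relabels a set of $r_2$-mass $v_3$ as 3.

Direct computation gives
$$R_{p^i}(f_k)=s+v_k(1-sG_{ik}),\qquad G=\begin{pmatrix}1&0&1\\0&1&0\\0&0&1\end{pmatrix}.$$
Draw $i$ with probabilities $(2,3,2)/7$. The column means of $G$ are then $\bar G=(2,3,4)/7$. Choose $v_k=s/(1-s\bar G_k)<1$, so that every $f_k$ has average risk $2s$. The data are independent of $i$, so the learner's average risk is also $2s$.

On the other hand, $R_{p^i}(f_i)\le2s-s^2(1-\bar G_i)\le\eta$. The average excess risk is therefore at least
$$s^2\Big(\frac27\cdot\frac57+\frac37\cdot\frac47+\frac27\cdot\frac37\Big)=\frac{4s^2}7=\frac{\eta^2}7 .\qquad∎$$

### F. Proof of Theorem 8

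For the lower bound at small $\eta$, add $K-3$ classes on separate points to the example of Appendix C, and use $\psi(\eta)\ge\eta^2/8$.

For the upper bound, let $\mathcal D$ be the set of decompositions of $P$ with Bayes risk at most $\eta$. All constants below are absolute, and $\eta$ is sufficiently small. We use the submultiplicative norm $\|E\|=\sum_{ij}|E_{ij}|$. If $\|E\|=O(\eta)$, the power series for the inverse and for $\operatorname{tr}\log$ give $\|(I+E)^{-1}-I\|=O(\eta)$ and $\det(I+E)=1+O(\eta)$.

**Step 1: all members of $\mathcal D$ are close.** Fix $p^0\in\mathcal D$ with Bayes partition $(S_j)$, and put $M^0_{ij}=p_i^0(S_j)$. Then $\|M^0-I\|\le2\eta$. Any $p\in\mathcal D$ equals $Tp^0$, where $T$ is lower triangular with positive diagonal. The matrix $M=TM^0=(p_i(S_j))$ is stochastic.

The $k$-th leading minor of $M$ is at most one. It equals $\prod_{i\le k}T_{ii}$ times the corresponding minor of $M^0$. So $\prod_{i\le k}T_{ii}\le1+O(\eta)$, and exchanging $p$ and $p^0$ gives the matching lower bound. Hence $T_{ii}=1+O(\eta)$ for all $i$, and $\det M=1-O(\eta)$.

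Since $T=M(M^0)^{-1}$ and $M$ is stochastic, $M_{ii}=T_{ii}+O(\eta)\ge1/2$. Thus $M_{ii}$ is the largest entry of its row. Hadamard's inequality gives
$$(\det M)^2\le\prod_i\sum_jM_{ij}^2\le\prod_iM_{ii}\le e^{-\|M-I\|/2}.$$
So $\|M-I\|=O(\eta)$, and therefore $\|T-I\|\le c\eta$ for some constant $c$. With $w=\max_ip_i^0$, we obtain $|p_i-p_i^0|\le c\eta w$ everywhere.

**Step 2: the error budget.** Discard the set $\{w=0\}$. Call $i$ a *candidate* at $x$ if $p_i^0(x)\ge(1-2c\eta)w(x)$. By Step 1, every Bayes label of every $p\in\mathcal D$ is a candidate.

Let $k(x)$ be the number of candidates at $x$, and let $D_j\subseteq S_j$ be the set where $j$ is the only one. Put $m=\int(k-1)w$ and $s_i=\sum_{j\ne i}p_i(D_j)$. Splitting the Bayes risk of $p$ between $\{k=1\}$ and $\{k\ge2\}$ gives
$$\sum_is_i+(1-3c\eta)\,m\le\eta .$$
Hence $m=O(\eta)$ and $s_i\le\eta-m+O(\eta^2)$.

**Step 3: common scores.** Let $\Lambda_{ij}=p_i^0(D_j)$. Then
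$$\|\Lambda-M^0\|=\int_{\{k\ge2\}}\sum_ip_i^0\le\eta+m,$$
so $\|\Lambda-I\|=O(\eta)$. Put $r=\Lambda^{-1}p^0$, $z_j=r_j(\mathcal X)$ and $q_j=r_j/z_j$. Then $z_j=1+O(\eta)$ and $q_j=p_j^0+O(\eta)w$.

For $p\in\mathcal D$, the identity $p=T\Lambda r$ reads $p_i=\sum_jp_i(D_j)z_jq_j$. Integrating shows that these nonnegative coefficients sum to one. Therefore
$$q_i-p_i=\sum_{j\ne i}p_i(D_j)\,z_j\,(q_i-q_j).$$
Where $i$ is a candidate, $-O(\eta)w\le q_i-q_j\le(1+O(\eta))w$ for every $j$, and so
$$-O(\eta^2)w\le q_i-p_i\le\big(s_i+O(\eta^2)\big)w .$$
Set $\sigma=\eta-m+c'\eta^2$ for a sufficiently large constant $c'$. Then $\sigma>0$, and for all $p\in\mathcal D$ and all candidates $i,j$,
$$|(p_i-p_j)-(q_i-q_j)|\le\sigma w .$$

**Step 4: the classifier.** We distinguish three cases.

- Where $k=1$, predict the candidate. This has no excess risk.
- Where $k\ge3$, predict the candidate with the largest $q_i$. The pointwise excess is at most $\sigma w\le\frac12\sigma(k-1)w$.
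- Where the candidates are exactly $i$ and $j$, randomize as in Manski's minimax-regret rule [16]. Put $\Delta=(q_i-q_j)/w$, and predict $i$ with probability $\frac12(1+\Delta/\sigma)$, clipped to $[0,1]$. The pointwise excess is zero if $|\Delta|\ge\sigma$. Otherwise it is at most $w(\sigma^2-\Delta^2)/(2\sigma)\le\frac12\sigma w$.

Integrating, the excess risk for every $p\in\mathcal D$ is at most
$$\tfrac12\sigma m\le\tfrac18(\sigma+m)^2=\eta^2/8+O(\eta^3).$$

**The case $\eta>1$.** On $\{1,\dots,K\}$, let $P_1=\delta_1$ and $P_i=(1-\epsilon)\delta_{i-1}+\epsilon\delta_i$ for $i\ge2$, where $0<\epsilon<1/2$. Both $(\delta_1,\dots,\delta_K)$ and $P$ itself are decompositions of $P$. Their Bayes risks are $0$ and $1+(K-3)\epsilon$, so both are at most $\eta$ for small $\epsilon$.

At each point $i\in\{2,\dots,K-1\}$, their Bayes labels are $i$ and $i+1$ respectively, with margins at least $1-2\epsilon$. For any classifier, the two excess risks therefore sum to at least $(K-2)(1-2\epsilon)$. Letting $\epsilon\to0$ gives $\rho_K(\eta)\ge(K-2)/2$. ∎
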